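\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\newcommand{\mV}{\mathrm{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pth}{\mathcal{P}}
\newcommand{\Ra}{R_{\rm a}}
\DeclareMathOperator{\Lap}{Lap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Optimal Privacy--Preserving Iterative Summation under Node Join and Leave}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes on a directed ring hold real secrets and must learn the current sum whenever a node joins or leaves. For this problem, posed by Liu et al., we determine the optimal tradeoff among utility, accuracy and differential privacy over all protocols, up to absolute constants. Suppose that at most $n$ nodes are present at once during $T$ epochs, and let $\ell=1+\lfloor\log_2T\rfloor$. For $\delta$--adjacent secrets and privacy level $\epsilon\le1$, the optimal mean square error per node has order $(\delta/\epsilon)^2\min\{n,\ell^2\ln(e+n/\ell^2),\ell^3\}$. The first and last terms come from known mechanisms. The middle term and the matching lower bound are new. If joins and leaves are announced in advance, the middle term becomes $\ell\ln^2(e+n/\ell)$, which is again optimal. Both rates are attained by iterative protocols on the ring.
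\end{abstract}

\section{Introduction}

Summation is a basic step in learning from data that are spread over many devices. The devices want to keep their values secret, and they seldom stay connected for long. The two facts interact: if the sum is published before and after a node leaves, the difference is that node's secret. A long--running network therefore has to pay for changes of membership with accuracy, and we ask how much.

Liu et al.\ \cite{liu} proposed SI-PPSP, an iterative summation protocol on a ring that supports join and leave. They bounded its limiting error, proved a differential privacy \cite{dmns} guarantee that weakens with the number of steps, and tuned the noise to balance the two. Their theorems treat one protocol with fixed membership. That static case is now well understood. Perturbing each secret once gives mean square error $2n\delta^2/\epsilon^2$ \cite{nozari}, and order $n$ is necessary if all messages are public and the nodes share no randomness \cite{css12}. Private links or correlated noise give the accuracy of a trusted curator \cite{gopa,pathegama}.

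For changing membership, the best earlier bound that we know has order $\min\{n,\ell^3\}\delta^2/\epsilon^2$, where $T$ is the number of epochs and $\ell=1+\lfloor\log_2T\rfloor$. The second term comes from feeding joins and leaves to the binary tree mechanism \cite{dnpr,css11}; see \cite{qiuyi,ajs} for other queries under insertions and deletions. Harrison and Leeman \cite{hl} recently proved that this mechanism has optimal mean square error for continual counting, and optimality of its maximum error is proved in \cite{bdl,hl}. Those lower bounds keep every item forever. In a network of at most $n$ nodes they stop growing at $T=n$.

This paper settles the dependence on both $n$ and $T$. Put
\begin{align*}
R&=\min\{n,\ \ell^2\ln(e+n/\ell^2),\ \ell^3\},\\
\Ra&=\min\{n,\ \ell\ln^2(e+n/\ell),\ \ell^3\}.
\end{align*}
We make three contributions.
\begin{enumerate}[(i)]
\item A protocol built on the SI-PPSP iteration has mean square error $O(R\delta^2/\epsilon^2)$ at every node and epoch, with one privacy budget for the whole run. This is of smaller order than $\min\{n,\ell^3\}\delta^2/\epsilon^2$ whenever $n/\ell^2\to\infty$ and $n=T^{o(1)}$.
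\item No protocol does better, even with a trusted curator. This is the main result. It holds for both error metrics of \cite{liu}.
\item If the joins and leaves are announced in advance, the optimal order is $\Ra\delta^2/\epsilon^2$.
\end{enumerate}
Section \ref{sec:def} sets up the problem and Section \ref{sec:alg} describes the protocol. Section \ref{sec:main} states the results, which are proved in the appendices. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

\noindent{\bf Notations.} $\Lap(b)$ is the law with density $e^{-|x|/b}/(2b)$ and variance $2b^2$. The indicator of an event is $\mathbf 1\{\cdot\}$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. As in \cite{liu}, $\delta$ is the adjacency radius; privacy is always pure.

\section{Problem Definition}\label{sec:def}

\subsection{Network}

Fix $n\ge3$ and $T\ge1$. A \emph{schedule} is a sequence of directed rings with node sets $\mV_1,\dots,\mV_T$, where $3\le|\mV_t|\le n$. Consecutive rings differ by the insertion or removal of at most one node. We call $t$ an \emph{epoch}. Each node is present during an interval of epochs, its \emph{session}; a device that returns counts as a new node. Node $i$ holds a fixed secret $s_i\in\R$, and
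$$S_t=\sum_{i\in\mV_t}s_i .$$
The schedule is not secret, and it does not depend on the secrets or on the protocol's randomness. As in \cite{liu}, a node may exchange messages just before leaving.

\subsection{General Privacy--Preserving Summation Protocols}

A Privacy--Preserving Summation Protocol (PPSP) may depend on $n,T,\epsilon,\delta$ and obeys the following principles.
\begin{enumerate}[(i)]
\item\ [\emph{Communication}] A node sends only to its successor.
\item\ [\emph{Utility}] In epoch $t$, each $i\in\mV_t$ outputs an estimate $Y_i(t)$ of $S_t$.
\item\ [\emph{Causality}] For given secrets, the law of the outputs up to epoch $t$ depends only on the schedule up to epoch $t$.
\item\ [\emph{Privacy}] Definition \ref{def:dp} is satisfied.
\end{enumerate}

\begin{definition}\label{def:dp}
The \emph{view} of a node consists of its secret, randomness, messages and outputs. A protocol is \emph{$\epsilon$--private} if, for every schedule, all nodes $i\ne j$, all secret vectors $\sbb,\sbb'$ that differ only at $i$ and by at most $\delta$, and all measurable $E$,
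$$\Pr\nolimits_{\sbb}(\text{view of }j\in E)\le e^\epsilon\Pr\nolimits_{\sbb'}(\text{view of }j\in E).$$
\end{definition}

This is privacy against any one semi--honest node. Global eavesdroppers are treated in Section \ref{sec:priv}. We measure utility and accuracy by the worst--case forms of the metrics in Theorems 1 and 2 of \cite{liu}:
\begin{align*}
\U&=\sup\sum_{i\in\mV_t}\E|Y_i(t)-S_t|,\\
\A&=\sup\sum_{i\in\mV_t}\E(Y_i(t)-S_t)^2 .
\end{align*}
The suprema range over schedules, secrets and epochs. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\U^2\le n\A .
\end{equation}

\section{Achievements with Iterative Method}\label{sec:alg}

We first recall SI-PPSP on a fixed ring of $n$ nodes, with indices taken modulo $n$. At step $k$, node $i$ draws independent zero--mean noise $\beta_i(k)$ of variance $v_i^2(k)$ and sends $x_i(k)-\beta_i(k)$ to its successor. It then sets
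\begin{equation}\label{eq:si}
x_i(k+1)=\beta_i(k)+x_{i-1}(k)-\beta_{i-1}(k).
\end{equation}
Its estimator is $y_i(k)=\sum_{r=0}^{n-1}x_i(k+r)$.

We keep this iteration, but use $\beta$ only to mask messages. The outputs are protected by two other kinds of noise. Each node draws a \emph{local noise} $\eta_i$ once, on joining. In addition, two distinct nodes hold \emph{tokens}, which carry independent copies of a process $G_1,\dots,G_T$. Let $t^-$ be $t$ minus the largest power of $2$ that divides $t$. The process is built from \emph{seeds} $g_t$ by
$$G_0=0,\qquad G_t=G_{t^-}+g_t .$$
All local noises, seeds and masks are independent. Put
$$b=6\delta/\epsilon,\qquad \tau^2=\ln(e+n/\ell^2),\qquad p=e^{-\tau^2}.$$
There are three noise designs.
\begin{enumerate}[(a)]
\item $\eta_i\sim\Lap(\delta/\epsilon)$ and $g_t=0$.
\item $\eta_i=0$ and $g_t\sim\Lap(4\ell\delta/\epsilon)$.
\item $\eta_i\sim\Lap(b)$ with probability $p$, and $\eta_i=0$ otherwise. The seeds are centered Gaussian with variance $2\ell b^2\tau^2$.
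\end{enumerate}

\begin{algorithm}[htb]{{\bf DI-PPSP} Dynamic Iterative PPSP, epoch $t$}\\
\begin{algorithmic}[1]
\STATE Each $i\in\mV_t$ sets $x_i(0)=s_i+\eta_i$. A token holder adds its copy of $G_t$.
\STATE The ring runs $|\mV_t|$ steps of (\ref{eq:si}), with fresh masks $\beta_i(0)\sim\Lap(nTb)$ and with $\beta_i(k)=0$ for $k\ge1$.
\STATE Node $i$ outputs $Y_i(t)=\sum_{k=1}^{|\mV_t|}x_i(k)$.
\STATE A holder that is about to leave sends its seeds to its successor, unless the successor holds the other token. In that case it receives a fresh one--time pad from its predecessor and sends the padded seeds around the ring to the predecessor. The recipient becomes the holder.
\end{algorithmic}
\end{algorithm}

To pad a real number, map it to $(0,1)$ by a fixed increasing bijection and add a uniform variable modulo $1$. A node gives up a token only when it leaves, so no node ever learns the seeds of both tokens.

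\begin{remark}
Masked summation on a ring is classical \cite{clifton}, and sum--preserving masks on private links were analyzed under differential privacy in \cite{ppsc}. Design (a) is one--shot perturbation \cite{nozari}, and (b) is the tree mechanism \cite{dnpr,css11}. Gaussian seeds alone do not give pure privacy; in (c), rare local noise repairs their tails. Related ways of obtaining pure privacy are randomized post--processing \cite{purify} and Laplace smoothing of the input \cite{zou}.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Utility and Accuracy Analysis}

The error of the iteration (\ref{eq:si}) can be written exactly.

\begin{proposition}\label{prop:exact}
Along (\ref{eq:si}),
$$y_i(k)-\sum_jx_j(0)=\sum_{m=0}^{n-2}\big(\beta_i(k+m)-\beta_{i+m+1}(k+m)\big).$$
\end{proposition}

Thus the limits bounded in Theorems 1 and 2 of \cite{liu} are in fact zero, and the real question is the error at a fixed privacy level. When all $v_i$ equal $v$, Theorem 3 of \cite{liu} certifies the level $\epsilon=\delta\sum_{k<K}1/v(k)$ for $K$ steps. Proposition \ref{prop:exact} and H\"older's inequality then show that each $y_i(k)$ available after $K$ steps has variance at least $2(n-1)^3\delta^2/\epsilon^2$. DI-PPSP compares as follows.

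\begin{theorem}\label{thm:upper}
Along DI-PPSP, all nodes of $\mV_t$ output the same unbiased estimate of $S_t$. Under designs (a), (b) and (c), its variance is at most $\delta^2/\epsilon^2$ times
$$2n,\qquad 64\ell^3,\qquad 216\,\ell^2\ln(e+n/\ell^2),$$
respectively. The best of the three designs therefore has
$$\U\le15\,n\sqrt R\,\delta/\epsilon,\qquad \A\le216\,nR\,\delta^2/\epsilon^2 .$$
\end{theorem}

Proposition \ref{prop:exact} and Theorem \ref{thm:upper} are proved in Appendix A.

\subsection{Privacy Analysis}\label{sec:priv}

The next lemma, proved in Appendix B, underlies design (c). Its factor $w$ will account for the masked messages.

\begin{lemma}\label{lem:smooth}
Let $\rho\ge1$ and $e^{-\rho^2}\le p\le1$. Let $f(x)=e^{-x^2/(2\rho^2)}w(x)$, where $w>0$ and $\ln w$ is $1$--Lipschitz. Let $\eta$ be $\Lap(1)$ with probability $p$ and zero otherwise. Then $x\mapsto\ln\E f(x+\eta)$ is $6$--Lipschitz.
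\end{lemma}

\begin{theorem}\label{thm:priv}
DI-PPSP is $\epsilon$--private under each design, even if node $j$ is also given the outputs of all epochs. If adjacent nodes share one--time pads for their link, this remains true when $j$ colludes with an eavesdropper on all links. Design (a) withstands that eavesdropper without shared pads.
\end{theorem}

Appendix C contains the proof. The shared pads are an assumption not made in \cite{liu}. By \cite{css12}, some such resource is needed to beat order $n$ against a global eavesdropper.

\subsection{Utility, Accuracy and Privacy Tradeoff}

Our main theorem solves the tradeoff problem over all protocols.

\begin{theorem}\label{thm:main}
For all $n\ge3$, $T\ge1$, $\delta>0$ and $0<\epsilon\le1$,
$$\inf\U=\Theta\Big(\frac{n\sqrt R\,\delta}{\epsilon}\Big),\qquad
\inf\A=\Theta\Big(\frac{nR\,\delta^2}{\epsilon^2}\Big),$$
where the infima range over all PPSPs. DI-PPSP attains both orders. The lower bounds require only causality and the inequality of Definition \ref{def:dp} for each node's own outputs.
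\end{theorem}

The lower bounds therefore cover biased and nonlinear protocols, every communication graph, and a trusted curator. Note that $R=\Theta(n)$ exactly when $\ell=\Omega(\sqrt n)$. From that horizon on, a curator gains only a constant factor over one--shot perturbation.

The proof is in Appendix D. From \cite{hl} we take the idea of adding clipped differences of block averages along a path in a $4$--ary tree; see also \cite{bdl}. In \cite{hl} the path leads to a uniformly random item and is independent of the errors. That is not available here, because almost all nodes must leave and the protocol sees which ones stay. We remove nodes at random at every level and follow a final survivor. The new step is Lemma \ref{lem:tail}: by causality, the survivor's score has Gaussian tails down to probabilities of order $\ell/\sqrt n$. This cutoff produces the factor $\ln(e+n/\ell^2)$.

\subsection{Announced Node Join and Leave}

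If the schedule is announced before the first epoch, the causality principle can be dropped.

\begin{theorem}\label{thm:ann}
For protocols that know the schedule in advance, and in the parameter range of Theorem \ref{thm:main},
$$\inf\U=\Theta\Big(\frac{n\sqrt{\Ra}\,\delta}{\epsilon}\Big),\qquad
\inf\A=\Theta\Big(\frac{n\Ra\,\delta^2}{\epsilon^2}\Big).$$
Both orders are attained by DI-PPSP with a suitable noise design. The lower bounds also hold for a trusted curator.
\end{theorem}

Appendix E contains the proof. Since $\Ra$ can be much smaller than $R$, Theorem \ref{thm:main} cannot follow from any lower bound for a fixed set of linear queries. The cost of answering private queries online has been studied for other problems in \cite{clnss,ntu}.

\section{Examples}\label{sec:ex}

\noindent{\bf Example 1.} Table \ref{tab} evaluates the bounds as $T\to\infty$. At $n=\ell^3$, DI-PPSP improves the earlier bound by a factor of order $n^{1/3}/\ln n$. At $n=\ell^2$, announcing the schedule gains a factor of order $\sqrt n/\ln^2n$. These comparisons concern orders of growth. With the constants of Theorem \ref{thm:upper}, design (c) wins only for extremely long horizons.

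\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\hline
$n$ & Earlier bound & Theorem \ref{thm:main} & Theorem \ref{thm:ann}\\
\hline\hline
$\ell$ & $\ell$ & $\ell$ & $\ell$\\
$\ell^2$ & $\ell^2$ & $\ell^2$ & $\ell\ln^2\ell$\\
$\ell^3$ & $\ell^3$ & $\ell^2\ln\ell$ & $\ell\ln^2\ell$\\
$2^{\sqrt\ell}$ & $\ell^3$ & $\ell^{5/2}$ & $\ell^2$\\
$T$ & $\ell^3$ & $\ell^3$ & $\ell^3$\\
\hline
\end{tabular}
\caption{Order of the mean square error per node, in units of $\delta^2/\epsilon^2$}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:con}

We determined the optimal utility and accuracy of private summation under join and leave, for unannounced and for announced schedules. In both cases the SI-PPSP iteration, run on suitably perturbed inputs, matches a trusted curator up to constants. Sharp constants, the range $\epsilon>1$, and schedules that react to the outputs are not settled here.

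\appendix

\section*{Appendix A. Proofs of Proposition \ref{prop:exact} and Theorem \ref{thm:upper}}

Let $\mathbf A$ be the cyclic shift $(\mathbf Ax)_i=x_{i-1}$. Then (\ref{eq:si}) reads $x(k+1)=\mathbf Ax(k)+(\mathbf I-\mathbf A)\beta(k)$, which preserves the sum of the states. In $\sum_{r=0}^{n-1}x(k+r)$, the coefficient of $x(k)$ is the all--ones matrix $\sum_{r=0}^{n-1}\mathbf A^r$. For $0\le m\le n-2$, the coefficient of $\beta(k+m)$ is
$$\sum_{r=m+1}^{n-1}\mathbf A^{r-1-m}(\mathbf I-\mathbf A)=\mathbf I-\mathbf A^{n-1-m}.$$
This proves Proposition \ref{prop:exact}.

Apply it with $k=1$ to the ring of epoch $t$. Every node outputs
$$Y_t=S_t+\sum_{i\in\mV_t}\eta_i+G_t+G'_t,$$
where $G,G'$ are the two token processes. Each of $G_t,G'_t$ is a sum of at most $\ell$ seeds. This gives unbiasedness and the bounds for (a) and (b). For (c), we have $np\le\ell^2$ and $\tau\ge1$, so the variance is at most
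$$2npb^2+4\ell^2b^2\tau^2\le6\ell^2b^2\tau^2=216\,\ell^2\tau^2\delta^2/\epsilon^2 .$$
The bound on $\U$ follows from (\ref{eq:cs}).

\section*{Appendix B. Proof of Lemma \ref{lem:smooth}}

Write $F(x)=\E f(x+\eta)=(1-p)f(x)+pK(x)$, where
$$K(x)=\frac12\int e^{-|x-y|}f(y)\,dy .$$
These functions are positive and locally Lipschitz. Put $u=|x|/\rho^2$. Almost everywhere, $|K'|\le K$ and $|f'|\le(1+u)f$. So $|F'|\le6F$ where $u\le5$.

Suppose $u>5$. For $y$ between $0$ and $\operatorname{sign}(x)$ we have $|x-y|\le|x|$, and hence $f(y)\ge e^{-1/2}w(x)e^{-|x|}$. Therefore
$$K(x)\ge0.3\,w(x)e^{-2|x|},\qquad f(x)\le w(x)e^{-5|x|/2}.$$
Also $|x|/2=u\rho^2/2\ge\rho^2+u/2-1$. It follows that
$$uf(x)\le\tfrac{10}{3}\,ue^{1-u/2}e^{-\rho^2}K(x)\le4pK(x),$$
because $ue^{1-u/2}\le5e^{-3/2}<1.2$. Thus $|F'|\le(1-p)f+5pK\le6F$ here too. Integrating $F'/F$ finishes the proof.

\section*{Appendix C. Proof of Theorem \ref{thm:priv}}

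Fix a schedule and nodes $i\ne j$. The protocol uses $s_i$ only through $\xi=s_i+\eta_i$. Under (a), $\xi$ is itself $\epsilon$--private, which proves every claim for that design. We turn to (b) and (c).

\emph{Reducing the view.} Let $G$ be a token that $j$ never holds. In epoch $t$, number the ring $0,\dots,|\mV_t|-1$, starting at $j$ if it is present and at any fixed node otherwise. Reveal to the adversary all seeds of the other token, all local noises except $\eta_i$, and the mask $\beta_0(0)$ of each epoch. These variables have a law that does not depend on $\sbb$, and they are independent of the remaining noise. We condition on them.

In a handover of $G$, node $j$ is neither sender nor recipient, so it sees at most a ciphertext under a pad that it does not know. The same holds for messages overheard on padded links not incident to $j$. Such ciphertexts are independent uniform variables and can be discarded. Pads known to $j$ are independent of the secrets and the noise, and we condition on them as well.

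For $1\le l<|\mV_t|$ define, in epoch $t$,
$$W_{t,l}=x_0(0)+\dots+x_{l-1}(0)+\beta_l(0).$$
By (\ref{eq:si}), $x_1(1)+\dots+x_l(1)=W_{t,l}-\beta_0(0)$, and the entries of $x(1)$ sum to $Y_t$. So $(Y,W)$ determines $x(1)$ in each epoch, and hence all later messages. It also determines the message $x_0(1)-\beta_0(0)$ that node $0$ receives in step $0$. The message that $j$ sends in step $0$ is a function of $s_j$ and revealed variables. It suffices to prove privacy of $(Y,W)$.

\emph{The masks.} Let $\chi_t=\mathbf 1\{i\in\mV_t\}$ and $\chi_0=0$. Then
$$G_t=Y_t-\xi\chi_t-\kappa_t,$$
where $\kappa_t$ is fixed by the other secrets and the conditioning. Substitute this into $W_{t,l}$. Given $\xi$ and $Y$, the $W_{t,l}$ are independent Laplace variables of scale $nTb$. Their centers are affine in $\xi$, with slopes in $\{-1,0,1\}$. There are fewer than $nT$ of them. So for fixed $(Y,W)$, their conditional density $w(\xi)$ satisfies
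\begin{equation}\label{eq:w}
|\ln w(\xi)-\ln w(\xi')|\le|\xi-\xi'|/b .
\end{equation}
Nothing so far depends on the law of the token process.

\emph{The outputs.} With $Y_0=\kappa_0=0$, the vector $Y$ is in bijection with the differences
$$Y_t-Y_{t^-}=\xi(\chi_t-\chi_{t^-})+\kappa_t-\kappa_{t^-}+g_t .$$
The intervals $(t^-,t]$ have at most $\ell$ different lengths, and those of equal length are disjoint. The sequence $\chi$ changes value at most twice. So the number $\nu$ of epochs with $\chi_t\ne\chi_{t^-}$ is at most $2\ell$. The first epoch of $i$ shows that $\nu\ge1$.

Under (b), $\xi=s_i$, and changing it by at most $\delta$ changes the density of $Y$ by a factor of at most $e^{\epsilon/2}$. By (\ref{eq:w}), $W$ contributes a further factor of at most $e^{\epsilon/6}$.

Under (c), the density of $(Y,W)$ given $\xi$ has the form
$$C\exp\Big(-\frac{(\xi-\xi_0)^2}{2b^2\rho^2}\Big)w(\xi),\qquad \rho^2=\frac{2\ell\tau^2}{\nu}\ge\tau^2,$$
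where $C>0$ and $\xi_0$ do not depend on $\xi$. Average over $\eta_i$ and apply Lemma \ref{lem:smooth} in the variable $(\xi-\xi_0)/b$. The logarithm of the resulting density is Lipschitz in $s_i$ with constant $6/b=\epsilon/\delta$. This completes the proof.

\section*{Appendix D. Proof of Theorem \ref{thm:main}}

Theorems \ref{thm:upper} and \ref{thm:priv} give the upper bounds. By (\ref{eq:cs}), it remains to bound $\U$ from below. Put $m=\min\{n,\sqrt T\}$ and note that
\begin{equation}\label{eq:m}
R,\Ra\le\min\{n,\ell^3\}=O(m).
\end{equation}

First take a constant schedule with $n$ nodes, and let $\sbb,\sbb'$ differ by $\lceil1/\epsilon\rceil\delta$ at one node. At any other node, the two output laws are within a factor $e^2$ of each other. By the triangle inequality, that node's two expected absolute errors sum to at least $e^{-2}\delta/\epsilon$. Hence $\U=\Omega(n\delta/\epsilon)$. By (\ref{eq:m}), we may now assume that $m$ exceeds a sufficiently large absolute constant.

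\subsection*{Step 1: Differences on a tree}

Consider the complete ordered $4$--ary tree of height $H$, with leaves at height $0$. The children of a vertex $u$ are $u0,u1,u2,u3$. Put $\mu_u=4^{-\operatorname{depth}(u)}$. For a vector $z$ indexed by the leaves, let $\bar z_u$ be its mean over the leaves under $u$, and let $\|z\|$ be the mean of $|z|$ over all leaves. For internal $u$, define
$$D_u(z)=\bar z_{u2}-\bar z_{u0}.$$
The following is a form of the classical weak--type bound for martingale square functions \cite{burkholder}.

\begin{lemma}\label{lem:weak}
For every $a>0$,
$$\sum_{u\ \rm internal}\mu_u\mathbf 1\{|D_u(z)|>a/2\}\le23\sqrt H\,\|z\|/a .$$
\end{lemma}

\begin{proof}
Let $\gamma=a\sqrt{H/128}$. Call $u$ \emph{light} if the mean of $|z|$ is at most $\gamma$ under $u$ and under each ancestor of $u$. At each height, the other vertices lie under disjoint subtrees on which this mean exceeds $\gamma$. Their total weight is at most $\|z\|/\gamma$.

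For every internal $u$,
$$\mu_uD_u(z)^2\le8\Big(\sum_{c=0}^3\mu_{uc}\bar z_{uc}^2-\mu_u\bar z_u^2\Big).$$
Sum this over the light internal vertices. The sum telescopes to at most $8\sum_v\mu_v\bar z_v^2$, where $v$ ranges over those of their children that are not light internal vertices. These $v$ have disjoint sets of leaves and satisfy $|\bar z_v|\le4\gamma$. So the sum is at most $32\gamma\|z\|$. The quantity in the lemma is therefore at most
$$H\|z\|/\gamma+128\gamma\|z\|/a^2\le23\sqrt H\,\|z\|/a.\qedhere$$
\end{proof}

\subsection*{Step 2: Privacy forces large differences}

This step does not use causality and is reused in Appendix E. Let $h$ divide $H$, and split the heights $1,\dots,H$ into \emph{bands} of $h$ consecutive heights. Let $24\le\Lambda\le h/6400$, and put
$$r=\Big\lfloor\frac{\Lambda}{4\epsilon}\Big\rfloor,\quad\lambda=r\delta,\quad a=\frac{\lambda}{40}\sqrt{\frac h\Lambda},\quad\zeta=2\sqrt{h\Lambda}.$$
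Then $\lambda\ge\Lambda\delta/(8\epsilon)$ and $\lambda\le a/2$.

Consider a random schedule with $\lceil n/2\rceil$ permanent nodes, and assign an epoch $t(v)$ to each leaf $v$. The permanent nodes have secret $0$. The other secrets are uniform on $\{\lambda,2\lambda,\dots,N\lambda\}$, where $N=\lceil e^{\Lambda/2}\rceil$, independently of each other and of the schedule. Fix a permanent node $j$ and put
$$Z_v=Y_j(t(v))-S_{t(v)} .$$

Let $\phi$ be clipping to $[-1,1]$, and let $(\psi_0,\psi_1,\psi_2,\psi_3)=(0,1,0,-1)$. We describe a downward path through a band by its $h$ pairs $(u,c)$, where $u$ is in the band and $uc$ is the next vertex. The score of a path $\Pth$ is
$$Q(z)=\sum_{(u,c)\in\Pth}\psi_c\,\phi\big(D_u(z)/a\big).$$
A \emph{marker} for a band is a random non--permanent node $J$ together with such a path. Given the schedule, it must be independent of the secrets and outputs. It must also satisfy three conditions.
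\begin{enumerate}[(M1)]
\item If $(u,c)\in\Pth$, then $J$ is absent at the leaf epochs under $uc'$ for $c'<c$, and present at them for $c'>c$.
\item For each $u$ in the band, the event $(u,1)\in\Pth$ has probability $\mu_u/4$ and is independent of $D_u(Z)$.
\item Each of the events $Q(Z)\ge\zeta$ and $Q(Z)\le-\zeta$ has probability at most $6e^{-\Lambda/2}$.
\end{enumerate}

\begin{lemma}\label{lem:marker}
If for every permanent node $j$ every band has a marker, then $\U\ge n\sqrt{Hh\Lambda}\,\delta/(30000\,\epsilon)$.
\end{lemma}

\begin{proof}
Fix $j$ and a band, and let $\chi_v=\mathbf 1\{J\in\mV_{t(v)}\}$. Condition on the schedule and the marker. Let $\sbb'$ be $\sbb$ with $s_J$ lowered by $\lambda$. Then $Z+\lambda\chi$ is the output on $\sbb$ minus the sums of $\sbb'$. Running the protocol on $\sbb'$ instead changes probabilities by a factor of at most $e^{r\epsilon}\le e^{\Lambda/4}$. The laws of $\sbb$ and $\sbb'$ are at total variation distance $1/N$. Averaging and using (M3),
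\begin{align*}
\Pr(Q(Z+\lambda\chi)\ge\zeta)&\le e^{\Lambda/4}\big(\Pr(Q(Z)\ge\zeta)+1/N\big)\\
&\le7e^{-\Lambda/4}.
\end{align*}
Since $7e^{-6}+6e^{-12}<1/50$, with probability at least $49/50$ we have
\begin{equation}\label{eq:small}
Q(Z+\lambda\chi)-Q(Z)<2\zeta .
\end{equation}

By (M1), $D_u(\chi)=1$ if $(u,1)\in\Pth$, and $D_u(\chi)=0$ if $(u,3)\in\Pth$. Let $X$ count the pairs $(u,1)\in\Pth$ with $|D_u(Z)|\le a/2$. Since $\phi$ is nondecreasing and $\lambda\le a/2$, the left side of (\ref{eq:small}) is at least $\lambda X/a$. So (\ref{eq:small}) implies $X<2\zeta a/\lambda=h/10$. Hence $\E X\le h/10+h/50\le h/8$. By (M2),
$$\E X=\frac14\sum_{u\ \rm in\ band}\mu_u\Pr(|D_u(Z)|\le a/2).$$
The weights in a band sum to $h$. Taking complements and summing over the bands gives
$$\sum_{u\ \rm internal}\mu_u\Pr(|D_u(Z)|>a/2)\ge H/2 .$$
Lemma \ref{lem:weak} now yields
$$\E\|Z\|\ge a\sqrt H/46\ge\sqrt{Hh\Lambda}\,\delta/(14720\,\epsilon).$$
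Sum this over the permanent nodes. The result is an average, over schedules, secrets and epochs, of quantities that are at most $\U$.
\end{proof}

\subsection*{Step 3: A schedule with random departures}

Take a single band, $h=H$, and an integer $q\ge He^\Lambda$. Start with the permanent nodes, keep the ring ordered by node label, and process the tree depth first. Each vertex $u$ produces a set $P_u$ of $q$ nodes.
\begin{itemize}
\item At a leaf $v$, $q$ new nodes join one at a time. They form $P_v$, and $t(v)$ is the epoch of the last join.
\item Once the four children of $u$ are processed, choose $P_u$ uniformly among the $q$--subsets of $P_{u0}\cup\dots\cup P_{u3}$. The other $3q$ nodes leave in order of label.
\end{itemize}
At most $(3H+1)q$ non--permanent nodes are present at once, and at most $2q4^H$ epochs are used. Afterwards the ring stays constant. Let $J$ be uniform in $P_{\rm root}$, and let $\Pth$ lead from the root to the leaf where $J$ joined. Then (M1) holds.

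Let $\F_u$ be generated by the secrets, and by the schedule and outputs up to the last epoch before the departures at $u$. By causality, those outputs are conditionally independent of the later schedule, given the secrets and the schedule so far. So given $\F_u$, the choice of $P_u$ and the successive later choices are still uniform.

Each of the $q$ nodes of $P_{u1}$ survives the choices at $u$ and its ancestors with conditional probability $\mu_u/4$. It then equals $J$ with probability $1/q$. Thus $\Pr((u,1)\in\Pth\mid\F_u)=\mu_u/4$. Since $D_u(Z)$ is $\F_u$--measurable, (M2) holds.

\begin{lemma}\label{lem:tail}
The pair $(J,\Pth)$ satisfies (M3).
\end{lemma}

\begin{proof}
Put $\theta=\sqrt{\Lambda/H}\le1/2$, $M=e^\Lambda$ and $\phi_u=\phi(D_u(Z)/a)$. We assign weights to the nodes. A node joins with weight $1$ and is \emph{active}. Just before $P_u$ is chosen, the weight of each active node of $P_{uc}$ is multiplied by $1+\theta\psi_c\phi_u$. A node whose weight is then at least $M$ becomes \emph{frozen} for good.

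For a set $P$ of nodes, let $\alpha(P)$ be the total weight of its active nodes divided by $|P|$. Let $\pi(P)$ be its fraction of frozen nodes. Define the potential
$$\Phi(P)=M\pi(P)+(1+\alpha(P))^2 .$$
Let $\Phi_u$ and $\alpha_u$ be the values for $P_u$ when it is chosen. At a leaf, $\Phi_v=4$. Three operations lead from the children of $u$ to $P_u$.

\emph{Multiplying.} The four multipliers have mean $1$ and mean square at most $1+\theta^2/2$. After multiplication, the union of the four sets has
$$1+\alpha=\frac14\sum_{c=0}^3(1+\theta\psi_c\phi_u)(1+\alpha_{uc}).$$
By the Cauchy--Schwarz inequality, its potential is at most $(1+\theta^2/2)\frac14\sum_c\Phi_{uc}$.

\emph{Freezing.} If a fraction $\omega$ of the union freezes, then $M\pi$ rises by $M\omega$. Meanwhile $\alpha$ falls by at least $M\omega$, so $(1+\alpha)^2$ falls by at least $2M\omega$. The potential does not increase.

\emph{Sampling.} Let $\alpha,\pi,\Phi$ now be the values for the union. They are $\F_u$--measurable, as are all weights. Given $\F_u$, the sample means $\alpha(P_u)$ and $\pi(P_u)$ have expectations $\alpha$ and $\pi$. Active weights are below $M$, and sampling without replacement has no more variance than sampling with replacement. So the conditional variance of $\alpha(P_u)$ is at most $M\alpha/q\le M\Phi/(4q)$. Hence $\E(\Phi_u\mid\F_u)\le(1+M/(4q))\Phi$.

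Induction on the height and $q\ge HM$ give
$$\E\Phi_{\rm root}\le4\exp\Big(\frac{H\theta^2}{2}+\frac{HM}{4q}\Big)\le6e^{\Lambda/2}.$$
So $J$ is frozen with probability at most $\E\Phi_{\rm root}/M\le6e^{-\Lambda/2}$.

Finally, $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. If $Q(Z)\ge\zeta=2\theta H$, then
$$\prod_{(u,c)\in\Pth}(1+\theta\psi_c\phi_u)\ge e^{\theta Q(Z)-\theta^2H}\ge M,$$
and so $J$ is frozen. This bounds the upper tail. Replacing $\phi_u$ by $-\phi_u$ bounds the lower tail.
\end{proof}

Lemma \ref{lem:marker} therefore gives $\U=\Omega(nH\sqrt\Lambda\,\delta/\epsilon)$.

\subsection*{Step 4: Choice of parameters}

Take
\begin{gather*}
H=\big\lfloor\min\{\tfrac14\log_2T,\ e^{-14}\sqrt m\}\big\rfloor,\qquad q=\Big\lfloor\frac{m}{8H}\Big\rfloor,\\
\Lambda=\min\Big\{\frac{H}{6400},\ \ln\frac{m}{16H^2}\Big\}.
\end{gather*}
Since $m$ is large and $T\ge m^2$, we have $\Lambda\ge24$ and $q\ge m/(16H)\ge He^\Lambda$. The schedule is admissible, because $(3H+1)q\le n/2$ and $2q4^H\le m\sqrt T\le T$.

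It remains to show that $H^2\Lambda=\Omega(R)$. If the second term attains the minimum defining $H$, then $H^2=\Omega(m)$, and (\ref{eq:m}) applies. Otherwise $\ell/5\le H\le\ell/4$. Together with $\Lambda\ge24$, this gives
$$H^2\Lambda=\Omega\big(\min\{\ell^3,\ \ell^2\ln(e+m/\ell^2)\}\big).$$
If $m=n$, this is $\Omega(R)$. If $m=\sqrt T$, it is $\Omega(\ell^3)$ and hence also $\Omega(R)$. The proof is complete.

\section*{Appendix E. Proof of Theorem \ref{thm:ann}}

\emph{Upper bound.} Designs (a) and (b) give the terms $n$ and $\ell^3$. If $n>T$, then $\ell^3=O(\ell\ln^2(e+n/\ell))$ and nothing more is needed. So let $n\le T$, and put $B=\lceil(e+n/\ell)^2\rceil$. We partition the nodes into small batches, few of which are present at any epoch.

Let class $c\ge0$ consist of the sessions with length in $[B^c,B^{c+1})$. At most $1+\ln T/\ln B$ classes are nonempty. From each class, repeatedly remove a minimal subfamily that has the same union as all its remaining sessions. Call these subfamilies \emph{layers}. An epoch lies in at most two sessions of a layer, since among three intervals with a common point one is covered by the other two. If $n_c(t)$ sessions of class $c$ contain $t$, then all of them are in its first $n_c(t)$ layers.

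Group the layers consecutively, $B$ at a time. Split each group into \emph{batches} according to the window $[kB^{c+1},(k+1)B^{c+1})$ in which a session starts. Each session of a batch contains one of the $B+1$ multiples of $B^c$ in the closure of that window. So a batch has at most $2B(B+1)$ nodes. An epoch meets at most two batches of each group. The number of batches with a node present at $t$ is therefore at most
$$2\sum_c\Big\lceil\frac{n_c(t)}B\Big\rceil\le2\Big(1+\frac{\ln T}{\ln B}+\frac nB\Big)=O\Big(\frac{\ell}{\ln B}\Big).$$
Here we used $\ln B=O(\ell)$ and $n/B\le\ell/\sqrt B$.

Give each batch a clock that advances in every epoch in which its set of present nodes changes, starting from the empty set. It advances at most $T_B=4B(B+1)$ times. Each token carries, for each batch, an independent process of design (b) on that clock, with $T_B$ in place of $T$. Let $G_t$ be the sum of the current values over the batches with a node present, and let $\eta_i=0$. Each such batch contributes variance $O(\ln^3B)\,\delta^2/\epsilon^2$. The total is $O(\ell\ln^2B)\,\delta^2/\epsilon^2$, as required.

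The outputs are functions of the noisy batch sums, and $s_i$ enters only one batch. By the argument for (b) in Appendix C, they are $\epsilon/2$--private given the other token. Inequality (\ref{eq:w}) holds for any token process and adds at most $\epsilon/6$.

\emph{Lower bound.} As in Appendix D, we may assume that $m=\min\{n,\sqrt T\}$ is large. Put $h_0=24\cdot6400$ and
\begin{gather*}
h=\max\{h_0,\lfloor\tfrac14\log_2(m/\ell)\rfloor\},\qquad\Lambda=h/6400,\\
L=\Big\lfloor\min\Big\{\frac{\log_2T}{4h},\ \frac{m}{2\cdot4^h}\Big\}\Big\rfloor,\qquad H=Lh .
\end{gather*}
For large $m$ we have $h\le\frac14\log_2m\le\frac18\log_2T$, so $L\ge1$.

Start with the permanent nodes and traverse the tree depth first. Each vertex $v$ of height $0,h,\dots,(L-1)h$ has one node. It joins when the traversal enters $v$, and it leaves when the traversal exits the ancestor $h$ levels above $v$. The epoch of a leaf is the one in which its node joins. At most $L4^h\le n/2$ of these nodes are present at once. At most $1+4\cdot4^H\le1+4\sqrt T\le T$ epochs are used.

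For the band of heights $kh+1,\dots,(k+1)h$, choose $v$ uniformly at height $kh$, independently of everything else. Let $J$ be its node, and let $\Pth$ be the path through the band that ends at $v$. Then (M1) and (M2) are immediate. Given $Z$ and the top vertex of $\Pth$, the terms of $Q(Z)$, read downward, are $h$ martingale differences bounded by $1$. By Azuma's inequality, each tail in (M3) is at most $e^{-\zeta^2/(2h)}=e^{-2\Lambda}$. Lemma \ref{lem:marker} gives $\U=\Omega(nh\sqrt H\,\delta/\epsilon)$.

Now $H=\Omega(\min\{\ell,m/4^h\})$. If $h=h_0$, then $m=O(\ell)$, so $H=\Omega(m)$ and (\ref{eq:m}) applies. Otherwise $4^h\le m/\ell$, so $H=\Omega(\ell)$ and
$$h^2H=\Omega\big(\ell\ln^2(e+m/\ell)\big).$$
This is $\Omega(\Ra)$ both for $m=n$ and for $m=\sqrt T$. The remaining bounds follow from (\ref{eq:cs}).

\end{document}
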